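# Running programs by continuous neural dynamics: Universality of Gradient Symbolic Computation with an off-grid Harmony term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient Symbolic Computation (GSC) optimizes and samples discrete structures using a diffusion with two global control parameters. Its original correctness proofs come with exponential time estimates. We show that, over any fixed alphabet, this dynamics can run an arbitrary randomized Boolean program whose input is the network's own grammar, given by integer weights. The network needs a constant number of auxiliary roles and an added quadratic Harmony term. This term vanishes at every discrete state and depends only on the network's size and a precision parameter. The program resides entirely in the schedule of the two controls, which is non-monotone and independent of the grammar's weights. A converse shows that, when auxiliary roles and such terms are allowed, GSC with polynomial resources solves exactly the optimization and sampling problems solved by polynomial-size randomized circuits. For grammars on a given tree, we obtain optimization and Boltzmann sampling at a cost nearly linear in the size of the tree and polylogarithmic in the inverse error.

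## 1 Introduction: What can a schedule compute?

### 1.1 The context of the work

A Harmonic Grammar assigns a numerical well-formedness, or *Harmony*, to each symbol structure (Legendre, Miyata, & Smolensky, 1990). Tensor product representations embed these structures as a finite *grid* in a space of neural activations (Smolensky, 1990). Gradient Symbolic Computation searches that space by noisy gradient ascent (Smolensky, Goldrick, & Mathis, 2014). A quantization strength $q$ pulls the state toward the grid, and a temperature $T$ sets the noise. The way these parameters change over time is central to GSC models of sentence processing (Cho & Smolensky, 2016; Cho, Goldrick, & Smolensky, 2017).

Tupper, Smolensky, and Cho (2018) analyzed the dynamics through its equilibria. They showed that large $q$ gives approximate Boltzmann sampling and that slow cooling gives optimization. Their estimate of the running time is exponential in the inverse Harmony gap and in the inverse of the permitted distance from the grid. They left open how much better other joint schedules for $q$ and $T$ could be.

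Other neural systems are known to be universal. These include analog recurrent networks (Siegelmann & Sontag, 1995), symmetric networks with an external clock (Šíma, Orponen, & Antti-Poika, 2000), and continuous-time Hopfield networks (Šíma & Orponen, 2003). Those constructions wire a machine into the weights and present its input as activity. The question for GSC is different. The weights *are* the input, and a method for solving the problem must be expressed through two numbers broadcast to all units.

### 1.2 The technical problem

The two tasks posed for GSC are the following.

1. *Optimization.* Reach the grid point of greatest Harmony $H$.
2. *Sampling.* Reach a grid point $x$ with probability proportional to $e^{H(x)/T_*}$, for a given $T_*>0$.

Both tasks depend only on the values of $H$ on the grid. A network may therefore include a quadratic term that vanishes there. We call such a term a *carrier*. The "bowl" term used in GSC models is, up to a constant, an example. We construct a carrier for which any algorithm for either task can be turned into a schedule.

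The proof has three ingredients.

- Hysteresis lets the global parameter $q$ amplify one chosen role relative to all the others.
- A weak symmetric connection then transmits essentially in one direction, from a role with large activity to a role with small activity.
- The grammar's connections transmit in the same way, so the network can measure its own weights.

Several of these ideas have precedents. Selection by nested hysteresis loops goes back to Preisach (1935); see van Hecke (2021) for its relation to computation. Directing signals by amplitude is the principle of the parametron (Goto, 1959). Lloyd (1993) used global pulses as a program, and Siegelmann and Sontag stored digits in analog activations. Bapat and Jordan (2019) showed that switched schedules can greatly outperform annealing.

Section 2 formulates the problem. Section 3 constructs the carrier, and Section 4 shows that the resulting network is a register machine. Section 5 proves universality and its converse. Section 6 discusses the scope of the results.

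## 2 The formal problem and a preview of the results

Fix the number $F\ge2$ of fillers. **All constants may depend on $F$.** Let $e_1,\dots,e_F$ be the standard basis of $\mathbb R^F$, let $\mathbf 1=\sum_f e_f$, and let $\Pi$ be the orthogonal projection onto $U=\mathbf 1^\perp$.

In filler/role coordinates, a state consists of one vector $y_r\in\mathbb R^F$ for each role $r$. The structure that puts filler $x_r$ in role $r$ is the grid point $y_r=e_{x_r}$. We use the quantization Harmony of Tupper et al.:

$$Q(y)=-\frac12\sum_r\Big\{(|y_r|^2-1)^2+\sum_f y_{fr}^2(1-y_{fr})^2\Big\}.\tag{1}$$

An *$L$-bit grammar* on $R$ roles is a function

$$H(y)=\sum_r b_r\cdot y_r+\sum_{r<r'}y_r^{\mathsf T}W_{rr'}y_{r'},\qquad b_r=\Pi b_r,\quad W_{rr'}=\Pi W_{rr'}\Pi,\tag{2}$$

whose weights are integers of absolute value less than $2^L$. Put $W_{r'r}=W_{rr'}^{\mathsf T}$ and $W_{rr}=0$.

Every quadratic agrees on the grid, up to a constant, with a function of the centered form (2). To see this, replace $y_{fr}^2$ by $y_{fr}$, delete products of distinct units in one role, and substitute $y_r=\mathbf 1/F+\Pi y_r$. Rational weights become integers when $H$ and $T_*$ are multiplied by a common denominator.

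We allow auxiliary roles, on which $H$ does not depend, and a carrier $H_0$, which vanishes on the grid of the whole network. The dynamics is the usual one for the quadratic Harmony $H+H_0$:

$$dy=\nabla\big(H+H_0+q(t)Q\big)\,dt+\sqrt{2T(t)}\,dB.\tag{3}$$

A *schedule* is a finite sequence of *stages*, on each of which $q,T\ge0$ are constant.

Elapsed time is not a meaningful cost, since multiplying all parameters by a large number speeds up (3). For a quadratic $G$, put $\|G\|=\|\nabla^2G\|_{\rm op}+\|\nabla G(0)\|_\infty$. We measure the *work*

$$\int_0^{t_{\rm end}}\big(\|H\|+\|H_0\|+q(t)+T(t)\big)\,dt,\tag{4}$$

which is invariant under this rescaling. Trajectory length plays a similar part in Bournez, Graça, and Pouly (2017).

A *program* is a fixed list of $n\ge R$ steps acting on $S$ bits, initially zero. Each step overwrites a specified bit with one of the following:

- the NAND of two specified bits;
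- an independent fair coin;
- a specified binary digit of $w+2^L$, for a specified weight $w$ of the grammar.

At the end, $F$ designated bits for each role hold the coordinates of $e_{x_r}$. The structure $x$ is the output. Every randomized Boolean circuit with such an output gives a program of comparable size.

Our results can be summarized as follows.

**Fact 1.** With $O(1)$ auxiliary roles and a suitable carrier, a schedule executes any program with error probability $\delta$ and work $O(np^3)$, where $p=O(L+S/R+\log(n/\delta))$. The carrier depends only on $R$ and $p$, and its coefficients are at most $2^{O(p)}$ (Theorem 5.1).

**Fact 2.** GSC with grammar-independent carriers and schedules and polynomial resources has the same power as polynomial-size programs (Theorem 5.2).

**Fact 3.** With the same carrier, both tasks can be solved for grammars on a given tree with work $R\,(L+\log(R/\delta))^{O(1)}$, where $L$ also bounds the bit length of $T_*$ (Corollary 5.3).

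## 3 Basic properties of the Harmony function

### 3.1 Quantization Harmony

For a single role, (1) gives

$$[\nabla Q(y)]_f=y_f\big(1-2|y|^2+3y_f-2y_f^2\big).\tag{5}$$

Write $y=m\mathbf 1+u$ with $u\in U$. We call $m$ the *mean* of the role and $u$ its *contrast*. On bounded sets,

$$\nabla Q(m\mathbf 1+u)=h(m)\mathbf 1+g(m)u+O(|u|^2),\tag{6}$$

where

$$h(m)=m+3m^2-(2F+2)m^3,\qquad g(m)=1+6m-(2F+6)m^2.$$

Small contrasts therefore evolve almost linearly, at a rate set by the mean. The next lemma describes what happens when they are allowed to grow.

**Lemma 3.1.** *Fix $\underline s>0$. Suppose the coordinates of $y(0)\in\mathbb R^F$ lie in $[\underline s,1/2]$, and coordinate $f$ exceeds the others by at least $\Delta>0$. Then the solution of $\dot y=\nabla Q(y)$ satisfies*
$$|y(t)-e_f|\le C\Delta^{-1}e^{-ct},$$
*where $C,c>0$ depend only on $F$ and $\underline s$.*

*Proof.* By (5), the coordinates stay positive and keep their order. Let $v$ and $w$ be the sum and difference of any two of them. Since $|y|^2\ge(v^2+w^2)/2$,
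$$\dot v\le v+\tfrac32v^2-\tfrac32v^3+w^2\big(\tfrac32-\tfrac52v\big).$$
This is negative at $v=1.47$, so $v\le1.47$ at all times. Also $\dot y_f\ge y_f(1-(2F+2)y_f^2)$, so $y_f$ is bounded below by a positive constant. For $f'\ne f$,
$$\frac d{dt}\log\frac{y_{f'}}{y_f-y_{f'}}=-y_f\big(3-2(y_f+y_{f'})\big)\le-0.06\,y_f .$$
Hence $y_{f'}\le C\Delta^{-1}e^{-ct}$. Finally,
$$\dot y_f=y_f(1+4y_f)(1-y_f)-2y_f\sum_{f'\neq f}y_{f'}^2$$
gives the same bound for $|1-y_f|$, after decreasing $c$. ∎

A *burst of length $t_*$* is a stage with $T=0$, a very large value of $q$, and duration $t_*/q$. At $|y|=2$ we have
$$y\cdot\nabla Q(y)\le |y|^2+3|y|^3-2|y|^4<0.$$
In our network the remaining drift on each role will be $O(1)$. Thus all roles stay in $|y_r|\le2$ during a burst. By Gronwall's inequality, each role ends within $O(e^{Ct_*}/q)$ of the result of following $\nabla Q$ for time $t_*$.

### 3.2 The carrier

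We first choose constants that make each mean bistable at $q=1$. Put $s_*=1/(2F+2)$. Then $g(s_*)>0$ and $g'(s_*)=4F/(F+1)>0$. Consider
$$s_1=s_*+a-d,\qquad s_2=s_*-2a,\qquad s_3=s_*+a+d.$$
The expression $g(s_1)+g(s_3)-2g(s_2)$ is even in $d$. At the origin it vanishes and has $a$-derivative $6g'(s_*)$. By the implicit function theorem it vanishes for some $a=O(d^2)$. Fixing a small $d>0$, we obtain $0<s_1<s_2<s_3$ and $\mu,\gamma>0$ with

$$g(s_1)=\mu-\gamma,\qquad g(s_2)=\mu,\qquad g(s_3)=\mu+\gamma.\tag{7}$$

Because $s_1+s_2+s_3=3s_*$, there are $\kappa>1$ and $s_0>0$ such that
$$h(m)-\kappa(m-s_0)=-(2F+2)(m-s_1)(m-s_2)(m-s_3).$$
Since $h(s_1)>0$, we have $s_0<s_1<s_*$. For small $\nu\ge0$, define
$$A_\nu(m)=-\kappa(m-s_0)+\nu(m-s_2).$$

Given a precision parameter $p$, put
$$\eta=2^{-p},\qquad \ell=\log(1/\eta),\qquad \varepsilon=\eta^{k_1},\qquad \xi=\varepsilon^{k_2}.$$
The constants $k_1$ and $k_2\ge2$ will be chosen large.

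The network has $R'$ *working roles*. These are the $R$ grammatical roles, the roles $R+1,\dots,R+F$ that supply constants, two relay roles, and a fixed finite number of scratch roles. Working role $r$ has $\nu_r=r\eta^2$. It also has an angle $\phi_r$, equal to $\pm2\pi/3$ for the two relays and zero otherwise. We assume throughout that $p$ is large and that $R',2^L\le1/\eta$.

There are also $2F$ *hub roles*, whose activations form one vector $z$. Let $V,V'\in\mathbb R^F$ list the total activations of the first and last $F$ hub roles. Define
$$J_rz=F^{-1/2}\,\Pi\,(V\cos\phi_r+V'\sin\phi_r).$$
Then

$$J_iJ_j^{\mathsf T}=\cos(\phi_i-\phi_j)\,\Pi.\tag{8}$$

Write $y_r=m_r\mathbf 1+u_r$ for each working role. Our carrier is $H_0=\xi^{-6}K$, where

$$\begin{aligned}K={}&\sum_{r\le R'}\Big\{F\int_{1/F}^{m_r}A_{\nu_r}(s)\,ds-\frac\mu2\Big(|u_r|^2-1+\frac1F\Big)\Big\}-\frac12\big(|z|^2-2F\big)\\&+\xi^4\sum_{r\le R'}u_r\cdot J_rz+\xi^6(1-V_1)\sum_f u_{R+f}\cdot e_f .\end{aligned}\tag{9}$$

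This function is quadratic. On the grid, $m_r=1/F$, $|u_r|^2=1-1/F$, $|z|^2=2F$, and $V=V'=\mathbf 1$. Hence $K$ vanishes there.

From now on we rescale time so that the Harmony is $\xi^6H+K$. This preserves work, and $\|\xi^6H\|+\|K\|=O(1)$. Set $b_{R+f}=\Pi e_f$, and extend $b$ and $W$ by zero otherwise. Apart from the additive noise, (3) becomes

$$\begin{aligned}\dot m_r&=qh(m_r)+A_{\nu_r}(m_r)+O(q|u_r|^2),\\ \dot u_r&=(qg(m_r)-\mu)u_r+\xi^4J_rz+\xi^6\Big(b_r+\sum_{r'}W_{rr'}u_{r'}\Big)+O(q|u_r|^2+\xi^6|z|),\\ \dot z&=(q-1)z+\xi^4\sum_rJ_r^{\mathsf T}u_r+O(q|z|^2+\xi^6),\end{aligned}\tag{10}$$

as long as the activations are bounded.

## 4 Mathematical results for the controlled dynamics

### 4.1 For bounded $q$, amplification of a single role

Define the *reference means* by
$$\dot{\bar m}_r=qh(\bar m_r)+A_{\nu_r}(\bar m_r).$$
They depend only on the schedule. The *gains* over a time interval are
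$$\Gamma_r=\int(qg(\bar m_r)-\mu)\,dt,\qquad \Gamma_0=\int(q-1)\,dt,$$
where index $0$ denotes the hub. Also put $\Lambda_r=qh'(\bar m_r)+A_{\nu_r}'$.

Let $s_0(\nu)$ be the zero of $A_\nu$. We call the reference means *ready* if $|\bar m_r-s_0(\nu_r)|\le\eta^5$ for every $r$.

**Theorem 4.1.** *There are constants $c_0>0$ and $q_1>1$ with the following property. For any working role $j$ and any $a,a',a''\in[-c_0\ell,c_0\ell]$, there is a ten-stage schedule with $T=0$ and $q\in\{0,1,q_1\}$ that takes ready means to ready means and satisfies*
$$\Gamma_r=a\,1_{\{r=j\}}+a'+O(\eta\ell),\qquad \Gamma_0=a'',\qquad \int\Lambda_r\,dt\le0$$
*for all $r\le R'$. Its durations are $O(\ell)$ and depend continuously on $(a,a',a'')$. The constants do not depend on $k_1$ or $k_2$.*

We call such a schedule a *move*. It splits the roles between the two stable means twice, in opposite ways. The effects of the two splits cancel for every role except $j$.

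*Proof.* Choose $q_1>1$ so large that $q_1h+A_0$ has only one zero $s_4$ on $[0,\infty)$, which is simple, attracting, and larger than $s_3$. This is possible because $A_0>0$ on $[0,s_0)$, the positive zero of $h$ exceeds $s_3$, and $h$ is decreasing near and beyond that zero. Write $s_i(\nu)$ for the continuation of each equilibrium. Note that $s_2(\nu)=s_2$ and that $\nu_r\le\eta$. We use three kinds of stages.

*Settling.* Suppose a mean starts within $O(\eta)$ of one of $s_0,s_1,s_3,s_4$, and $q\in\{0,1,q_1\}$ is held fixed. It converges exponentially to a stable equilibrium $s_i(\nu)$, staying within $O(\eta)$ of the corresponding trajectory for $\nu=0$. After a time $t\ge C\ell$ it is within $\eta^5$ of $s_i(\nu)$, and its gain is

$$(qg(s_i)-\mu)t+\text{constant}+O(\eta t).\tag{11}$$

The constant depends only on $q$ and on which of the four starting points is used.

*Approach.* Let $t^\uparrow(\nu)$ be the travel time from $s_0(\nu)$ to $s_2$ at $q=q_1$. Let $t^\downarrow(\nu)$ be the travel time from $s_4(\nu)$ to $s_2$ at $q=0$. Thus
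$$t^\uparrow(\nu)=\int_{s_0(\nu)}^{s_2}\frac{ds}{q_1h+A_\nu},\qquad t^\downarrow(\nu)=\int_{s_2}^{s_4(\nu)}\frac{ds}{-A_\nu}.$$
Increasing $\nu$ lengthens both intervals and lowers both speeds. So both functions have strictly positive derivative at zero.

Take $\beta,\beta'\in[\eta^4,\eta^3]$. Running upward for time $t^\uparrow(\nu_j+\beta)$, or downward for time $t^\downarrow(\nu_j+\beta')$, leaves role $r$ at

$$s_2+c_\uparrow(\nu_j+\beta-\nu_r)(1+O(\eta))\quad\text{or}\quad s_2-c_\downarrow(\nu_j+\beta'-\nu_r)(1+O(\eta)),\tag{12}$$

respectively, where $c_\uparrow,c_\downarrow>0$. An initial error of $\eta^5$ is absorbed in these expressions.

*Splitting.* Hold $q=1$ for time $t$, starting at a point $s_2+x$ given by (12). If $x>0$, the gain equals
$$(g(s_3(\nu))-\mu)t+\int_{s_2+x}^{\bar m(t)}\frac{g(s)-g(s_3(\nu))}{h(s)+A_\nu(s)}\,ds.$$
The integrand is regular at $s_3(\nu)$. At $s_2$ it has a simple pole with residue $-\gamma/\lambda+O(\eta)$, where $\lambda=(h+A_0)'(s_2)>0$. The case $x<0$ is the same with $s_1$ in place of $s_3$. When $t$ is a sufficiently large multiple of $\ell$, the mean ends within $\eta$ of its limit. By (7), the gain is then

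$$\operatorname{sgn}(x)\,\gamma\big(t+\lambda^{-1}\log|x|\big)+c_{\operatorname{sgn}x}+O(\eta\ell),\tag{13}$$

for two constants $c_\pm$.

Now perform these stages in order:

- stage 1, the upward approach;
- stage 2, a split of duration $t_2$;
- stage 3, settling at $q=q_1$;
- stage 4, the downward approach;
- stage 5, a split of duration $t_5$;
- stages 6–10, settling at $q=q_1,1,0,1,0$.

The last stage restores readiness. Let $\omega_r=1$ for $r\le j$ and $\omega_r=-1$ for $r>j$. Role $r$ has sign $\omega_r$ in the first split and $-\omega_r$ in the second. The constants in (11) and (13) depend on $r$ only through $\omega_r$, and the gains of the approaches are constant up to $O(\eta)$. Therefore
$$\Gamma_r=\Gamma+\omega_r\Big[\gamma(t_2-t_5)+c+\frac\gamma\lambda\log\frac{|\nu_j+\beta-\nu_r|}{|\nu_j+\beta'-\nu_r|}\Big]+O(\eta\ell).$$
Here $c$ is a constant, and $\Gamma$ is an affine function of the settling durations that does not depend on $r$.

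Choose $t_5-t_2=c/\gamma$, $\beta'=\eta^{7/2}$, and $\beta=\beta'e^{a\lambda/\gamma}$. This is allowed with $c_0=\gamma/(2\lambda)$. The bracket is then $a$ for $r=j$. It is $O(\eta)$ for all other roles, since $|\nu_j-\nu_r|\ge\eta^2$.

It remains to set $(\Gamma,\Gamma_0)$. Extending stages 6–9 changes this pair at the rates
$$(q_1g(s_4)-\mu,\ q_1-1),\qquad(\gamma,0),\qquad(-\mu,-1),\qquad(-\gamma,0).$$
These vectors span $\mathbb R^2$, and some strictly positive combination of them is zero. Solve $(\Gamma,\Gamma_0)=(a',a'')$ for the four durations using a fixed linear right inverse. Then add $C\ell$ times the coefficients of the null combination. For large $C$, all four durations are long enough for settling. Since $\Lambda_r$ converges to a negative value in each of these stages, large $C$ also makes $\int\Lambda_r\,dt\le0$. ∎

### 4.2 For small contrasts, tracking of the reference means

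Write $x\lesssim x'$ if $|x|\le\eta^{-c}x'$ for all sufficiently large $p$, with an exponent $c$ **independent of $k_1$ and $k_2$**. Ordinary $O(\cdot)$ constants may now depend on $k_1$ and $k_2$.

**Lemma 4.2.** *Suppose a schedule has work at most $1/\eta$ and consists of moves, stages with $q=0$, and bursts of length at least $\ell$. Suppose moves and bursts begin with ready means, and the accumulated noise in $m_r$ never exceeds $\varepsilon$. Let $k_1$ be large. On any interval that begins with $|m_r-\bar m_r|\le\varepsilon$ and on which $|u_r|\le\varepsilon^{1/4}$,*
$$|m_r-\bar m_r|\lesssim\varepsilon+\sup|u_r|^2 .$$

*Proof.* The integral of $\Lambda_r$ is nonpositive over a move and at most $C\ell$ over part of a move. During a burst, $\bar m_r$ approaches the positive zero of $h$, where $h'<0$. So the integral is nonpositive over a burst and bounded above by a constant over part of one. At $q=0$ we have $\Lambda_r<0$. Consequently $\exp\int_t^{t'}\Lambda_r\lesssim1$ for all $t<t'$.

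Let $d$ be $m_r-\bar m_r$ minus the accumulated noise. By (10),
$$\dot d=\Lambda_rd+O\big((1+q)(\varepsilon+d^2+|u_r|^2)\big).$$
Variation of constants gives $\sup|d|\lesssim\varepsilon+\sup|u_r|^2+\sup d^2$. For large $k_1$, a continuity argument absorbs the last term. ∎

### 4.3 For separated scales, arithmetic on registers

Give each working role and the hub a deterministic *scale*, evolving by
$$\dot\sigma_r=(qg(\bar m_r)-\mu)\sigma_r,\qquad\dot\sigma_0=(q-1)\sigma_0.$$
The *registers* are $X_r=u_r/\sigma_r$ and $X_0=z/\sigma_0$. Scales are only units of measurement, and we will sometimes redefine them. From (10),

$$\begin{aligned}\dot X_r={}&\xi^4\frac{\sigma_0}{\sigma_r}J_rX_0+\frac{\xi^6}{\sigma_r}\Big(b_r+\sum_{r'}\sigma_{r'}W_{rr'}X_{r'}\Big)\\&+O\Big(q\big(|u_r|+|m_r-\bar m_r|\big)|X_r|+\frac{\xi^6|z|}{\sigma_r}\Big),\\ \dot X_0={}&\xi^4\sum_r\frac{\sigma_r}{\sigma_0}J_r^{\mathsf T}X_r+O\Big(q|z||X_0|+\frac{\xi^6}{\sigma_0}\Big).\end{aligned}\tag{14}$$

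The network is *at rest* if the reference means are ready, every scale is within a factor $e$ of $\xi^3$, and $|X_0|\le\varepsilon$.

Consider the following instructions, for distinct working roles $i$ and $j$.

- **(a) Scale.** $X_i\leftarrow cX_i$, where $0\le c\le1/\varepsilon$.
- **(b) Add.** $X_i\leftarrow X_i+\cos(\phi_i-\phi_j)X_j$.
- **(c) Read a bias.** $X_i\leftarrow X_i+b_i$.
- **(d) Read a connection.** $X_i\leftarrow X_i+b_i+\rho W_{ij}X_j$, and then $X_j\leftarrow0$. Here $\rho>0$ is determined by the schedule, and $\varepsilon^{1/2}\lesssim\rho\lesssim\varepsilon^{1/2}$.
- **(e) Round.** $X_i\leftarrow\Pi e_f$, where $f$ indexes the largest coordinate of $X_i$. This coordinate must exceed the others by at least $\varepsilon^{1/2}$.
- **(f) Draw.** $X_i\leftarrow X_i+G$, where $G$ is a new independent standard Gaussian in $U$.

**Theorem 4.3.** *Let $k_1,k_2$ be sufficiently large. Start at rest, with all scales equal to $\xi^3$ and all $|m_r-\bar m_r|\le\varepsilon$. Any list of at most $\eta^{-1/2}$ instructions has a schedule, independent of $H$, with $O(1)$ stages and $O(p)$ work per instruction.*

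*Outside an event of probability $O(\eta^{1/2})$, the following holds for as long as each instruction begins with all $|X_r|\le1/\eta$ and the requirement in (e) is met. Each instruction ends at rest, produces its stated result with error $\lesssim\varepsilon$, and changes the other working registers by $\lesssim\varepsilon$. In (a), the error in $X_i$ is instead $\lesssim(1+c)\varepsilon$.*

*Proof.* We begin with three observations that apply to every instruction.

*Changing scales.* By Theorem 4.1, $O(1)$ equal moves multiply one working scale, all working scales, or the hub scale by any prescribed factor $\eta^{\pm O(1)}$. Within a move, scales fluctuate by factors $\lesssim1$. Each instruction below restores the logarithms of all scales up to $O(\eta\ell)$. The total drift is thus $O(\eta^{1/2}\ell)<1$. The total work is less than $1/\eta$, so integration in time, like summation over roles, preserves a bound written with $\lesssim$.

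*Negligible terms.* Suppose all registers are $\lesssim1$. Except for the role being rounded, all contrasts below are $\lesssim\varepsilon^{1/2}$. Lemma 4.2 then gives $|m_r-\bar m_r|\lesssim\varepsilon$. Every term in (14) is therefore $\lesssim\varepsilon$ after integration, provided that all scales $\sigma$ and all working roles $r$ satisfy

$$\xi^5\lesssim\sigma\lesssim\varepsilon,\qquad \xi^3\lesssim\sigma_r/\sigma_0\lesssim\xi^{-3}.\tag{15}$$

We need only examine the terms for which an instruction violates (15).

To justify the assumed bound on the registers, stop when one first reaches $\varepsilon^{-1/10}$. With this weaker bound, the terms neglected below still contribute less than one for large $k_1$. The displayed updates then give registers $\lesssim1$, so the stopping time is never reached. The role being rounded is exempt from this argument during its burst and is treated directly in (e).

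*Tuning a coefficient.* We will lower a scale to a target and raise it again, so that a positive coefficient in (14) peaks near one. Its time integral can be made exactly one. Indeed, multiply the target by $\eta^\vartheta$, using a fixed number of moves in each direction. The integral is continuous in $\vartheta$. It lies between $\eta^{c-\vartheta}$ and $\eta^{-c-\vartheta}$, for a constant $c$ independent of $k_1,k_2$. The upper bound follows from the first observation. The lower bound holds because the logarithmic derivative of the coefficient is bounded during moves. The intermediate value theorem now gives a suitable $\vartheta\in[-c,c]$. This choice involves neither $H$ nor the noise.

We now construct the instructions.

(a) If $c\ge\varepsilon^2$, use moves to multiply $\sigma_i$ by $c$. Condition (15) holds throughout. Then redefine $\sigma_i$ by dividing it by $c$, which multiplies $X_i$ by $c$. For smaller $c$, use $\varepsilon^2$ instead. The same operation applies to the hub. We end every instruction by multiplying $X_0$ by $\varepsilon^2$ in this way, which restores $|X_0|\le\varepsilon$.

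(b) Raise $\sigma_j$ to $\xi$, lower $\sigma_0$ to $\xi^5$, and restore both. The only term that is not negligible is $\xi^4(\sigma_j/\sigma_0)J_j^{\mathsf T}X_j$. Tune its coefficient to have integral one. The hub then holds $J_j^{\mathsf T}X_j$, with error $\lesssim\varepsilon$.

Next raise $\sigma_0$ to $\xi$, lower $\sigma_i$ to $\xi^5$, and restore both. After tuning, this adds $J_iX_0$ to $X_i$. Equation (8) gives the result.

(c) Lower $\sigma_i$ to $\xi^6$ and restore it, tuning so that $\xi^6\int\sigma_i^{-1}dt=1$. This adds $b_i$. The hub contributes $\lesssim\xi^{4+3-6}=\xi$, and the other roles contribute $\lesssim\xi^3$.

(d) Raise $\sigma_j$ to $\varepsilon^{1/2}$, perform the excursion in (c), and restore $\sigma_j$. There is one additional contribution to $X_i$, with coefficient
$$\rho=\xi^6\int\frac{\sigma_j}{\sigma_i}\,dt.$$
This is a weighted average of $\sigma_j$ over the excursion, so it has the stated size. The nonlinear term changes $X_j$ by $\lesssim\varepsilon^{1/2}$, and hence changes the contribution to $X_i$ by $\lesssim\varepsilon$. Finish by erasing $X_j$ with (a).

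(e) Raise $\sigma_i$ to $\varepsilon$. The coordinates of $y_i$ now lie in $[s_0/2,1/2]$, and the largest leads by at least $\varepsilon^2$. By Lemma 3.1, a burst of length $C\log(1/\varepsilon)$, with $q$ a sufficiently large power of $1/\varepsilon$, gives $|y_i-e_f|\le\varepsilon$. Redefine $\sigma_i=1$, so that $X_i=\Pi e_f+O(\varepsilon)$.

Now hold $q=0$ for time $C\log(1/\varepsilon)$. The nonlinear terms vanish in this stage. At its end the reference means are ready, $\sigma_i\le\varepsilon$, and $|m_i-\bar m_i|\le\varepsilon$. Lemma 4.2 applies to role $i$ again from this time.

During these two stages all other scales remain between $\xi^3\varepsilon^{C'}$ and $\xi^3\varepsilon^{-C'}$, where $C'$ does not depend on $k_1,k_2$. Since $|u_i|\le2$, the largest unwanted coupling is from role $i$ to the hub, and it is $\lesssim\xi\varepsilon^{-C'}$. The nonlinear terms for the other registers integrate to $\lesssim\varepsilon+\xi^3\varepsilon^{-C'}$. All these terms are negligible if $k_2\ge C'+1$.

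The reference means stay within $O(\eta)$ of one another in both stages, so their gains agree up to $O(\eta\ell)$. Thus $O(1)$ further moves restore all scales, with the same error bounds.

(f) Lower $\sigma_i$ to $\xi^4$, hold $q=0$ and $T>0$ for one time unit, and restore the scales. The noise adds
$$\sqrt{2T}\int\sigma_i^{-1}\,\Pi\,dB_i$$
to $X_i$. Choose $T$, of order $\xi^8$, to make this a standard Gaussian in $U$. Different draws use disjoint Brownian increments and are independent.

The noise has standard deviation $O(\xi)$ in the other registers and $O(\xi^4)$ in the means. Over the whole list there are $O(\eta^{-3/2})$ scalar noise martingales. By Doob's inequality, with probability $1-O(\eta^{1/2})$ none exceeds $1/\eta$ times its final standard deviation. On this event the unwanted noise is negligible, and the noise hypothesis of Lemma 4.2 holds. ∎

## 5 Finite-time schedules for arbitrary programs

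We can now state the main result.

**Theorem 5.1 (Universality).** *For each $F\ge2$ there are constants $R_0$ and $C$ with the following property. For every $R$ and $p\ge C\log(2R)$ there is a quadratic $H_0$ on $R+R_0$ roles that vanishes on the grid and has coefficients at most $2^{Cp}$ in absolute value.*

*Let a program for $L$-bit grammars on $R$ roles have $n$ steps and $S$ bits. Let $0<\delta<1/4$, and suppose*
$$p\ge C\big(L+S/R+\log(n/\delta)\big).$$
*Then there is a schedule, independent of the grammar, with at most $Cnp^2$ stages and work at most $Cnp^3$, for which the following holds. For every $L$-bit grammar $H$ and every initial state with coordinates in $[-1,1]$, the solution of (3) can be coupled with the program's output $x$ on input $H$ so that, with probability at least $1-\delta$:*

1. *all activations stay in $[-C,C]$;*
2. *$|y_r(t_{\rm end})-e_{x_r}|\le\delta$ for every $r\le R$;*
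3. *if afterward $T=0$ and $q$ increases from its last value to infinity as $t\to\infty$, then $y_r(t)\to e_{x_r}$ for every $r\le R$.*

*Proof.* Use the carrier (9).

*Initialization.* Hold $q=T=0$. The system is linear, and each $m_r$ converges exponentially to $s_0(\nu_r)$. The matrix governing $(u,z)$ differs by $\lesssim\xi^4$ from a diagonal matrix with entries $-\mu$ and $-1$. Its constant forcing is $\lesssim\xi^6$. The activations therefore stay bounded, and after time $O(p)$,
$$|u|,|z|\lesssim\xi^6,\qquad|m_r-s_0(\nu_r)|\le\varepsilon.$$
Set $\bar m_r=s_0(\nu_r)$ and set every scale to $\xi^3$. Theorem 4.3 now applies, with all registers nearly zero. We first describe the simulation as if its instructions were exact.

*Linear combinations.* Between roles other than the relays, (b) is ordinary addition. Passing a value through the two relays multiplies it by $(-1/2)^3$. Together with (a), this gives linear combinations with either sign. Instruction (c) on role $R+f$ supplies $\Pi e_f$, and these vectors span $U$. So constants are available too.

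*Tests.* Put $E_f=e_f-e_F$ for $f<F$, and put $\Theta=\eta^{-1/2}$. Write $X(f)$ for coordinate $f$ of a register $X$. If $|X|,|a|\le\Theta/4$, round
$$X-a\,\Pi e_f-\Theta\sum_{f'\ne f,F}\Pi e_{f'}$$
and subtract $\Pi e_F$. The result is

$$1_{\{X(f)-X(F)>a\}}\,E_f .\tag{16}$$

Represent a bit $\chi$ by $\chi E_f$. A test with $a=1/2$ converts it to $\chi E_{f'}$ for any $f'<F$. Testing $(\chi+\chi')E_1$ with $f=1$ and $a=3$ gives AND, and subtraction from $E_1$ then gives NAND. Testing a Gaussian draw with $a=0$ gives a fair coin.

*Digits.* Suppose $X(f)-X(F)$ is an integer in $[0,2^M)$. For $k=M-1,\dots,0$, apply (16) with $a=2^k-1/2$, and subtract $2^{k-1}$ times the result from $X$. This produces the binary digits in order, using $O(M)$ instructions and $O(1)$ scratch registers.

*Memory.* Add $O(L)$ bits of workspace to the program. Divide its memory into $R$ blocks of $M=O(L+S/R)$ bits, with the output bits for role $r$ in block $r$. Store block $r$, read as an integer $n_r$, as $X_r=n_rE_1/2$.

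To read a bit, extract the digits of a copy of this register. To change digit $k$ from $\chi$ to $\chi'$, add $2^{k-1}(\chi'-\chi)E_1$. Each access takes $O(p)$ instructions. The hypothesis on $p$ ensures that all stored integers are within the range of the tests.

*Input.* To read weights involving roles $i$ and $j$, first copy their contents to scratch registers. Starting from $X_i=0$, instruction (c) gives $b_i$. Starting from $X_i=0$ and $X_j=\Pi e_f$, instruction (d) gives $b_i+\rho W_{ij}e_f$. Subtracting and scaling by $1/\rho$ gives $W_{ij}e_f$. Then restore the two roles.

For either resulting vector $X$, shift each integer $X(f')-X(F)$ to be nonnegative and extract its digits into the workspace. Since the coordinates of $X$ sum to zero, they can be recovered by additions and a division by the constant $F$. This takes $O(L)$ Boolean steps. An input step therefore takes $O(p^2)$ instructions.

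*Output.* At the end of the program, read the output bits $\chi_f$ in block $r$, and overwrite $X_r$ with
$$\Pi e_F+\sum_{f<F}\chi_fE_f=\Pi e_{x_r}.$$
The whole simulation uses $O(np^2)\le\eta^{-1/2}$ instructions.

*Errors.* A correct rounding leaves error $\lesssim\varepsilon$, whatever the previous error was. A memory register, or a copy undergoing digit extraction, changes only by copying with coefficient one or by adding multiples of newly rounded bits. Its errors therefore accumulate additively and remain $\lesssim\varepsilon$, or $\lesssim\varepsilon^{1/2}$ for a vector obtained by scaling with $1/\rho$. Every other value is formed from these values and new constants by a bounded number of instructions with coefficients $\lesssim1$. So all errors are at most $\varepsilon^{1/3}$ when $k_1$ is large.

Every deterministic test has margin at least $1/2$. A Gaussian draw satisfies $|G|\le\Theta/4$ and $|G(1)-G(F)|\ge\eta$, except with probability $O(\eta)$. Take $k_1\ge4$. By induction, all tests are then correct and all hypotheses of Theorem 4.3 continue to hold. Couple the program's coins to the signs of $G(1)-G(F)$. The total failure probability is $O(\eta^{1/2}+n\eta)\le\delta$.

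*Reaching the grid.* In each grammatical role, coordinate $x_r$ now leads by at least $\xi^3/10$. By Lemma 3.1, a final burst of length $O(p)$, with $q=2^{O(p)}$, brings every such role within $\eta\le\delta$ of $e_{x_r}$. This proves the first two assertions and the bounds on stages and work.

The Hessian of $Q$ at $e_f$ has eigenvalues $-5$ and $-1$. As $q$ increases further, all roles stay in $|y_r|\le2$. Near $e_{x_r}$ we have
$$\frac d{dt}|y_r-e_{x_r}|\le-\frac q2|y_r-e_{x_r}|+O(1).$$
This proves the third assertion. ∎

When $L=O(\log R)$, $S=O(R\log R)$, and $n/\delta$ is polynomial in $R$, the network's weights are polynomially bounded. The condition on $S$ can be met for any polynomial-size program by padding the grammar with polynomially many idle roles.

We next show that GSC can do no more than this. Let $\mathcal C$ be a class of grammars, with a target distribution $\pi_H$ on structures for each $H\in\mathcal C$. For example, $\pi_H$ may be a Boltzmann distribution or the point mass at a unique optimum. Below, "polynomial" means polynomial in $R$, $L$, and $1/\delta$.

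Call the problem *circuit-tractable* if, for every $R,L,\delta$, some program of polynomial size has output within total variation distance $\delta$ of $\pi_H$ for every $L$-bit $H\in\mathcal C$ on $R$ roles.

Call it *GSC-tractable* if, for every $R,L,\delta$, there are auxiliary roles, a carrier, an initial state, a schedule, and a bound $D$ such that, for every such $H$:

- the number of roles, the number of stages, the work, and $D$ are polynomial;
- the dynamics can be coupled with $x\sim\pi_H$ so that, with probability at least $1-\delta$, all activations stay in $[-D,D]$ and $|y_r(t_{\rm end})-e_{x_r}|\le1/4$ for all $r\le R$.

**Theorem 5.2.** *Over a fixed alphabet, a problem is GSC-tractable if and only if it is circuit-tractable. A constant number of auxiliary roles always suffices.*

*Proof.* Theorem 5.1 turns a polynomial-size program into a GSC solution with a constant number of auxiliary roles. We prove the converse.

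Let the network have $N$ units. Compute work using the largest $\|H\|$ among the finitely many grammars in question, and call the total $\mathcal W$. Write $\lambda(t)$ for the integrand in (4). Modify the drift by clipping each coordinate of its argument to $[-D-2,D+2]$. This does not affect successful runs. The modified drift has norm and Lipschitz constant at most $P\lambda(t)$, where $P$ is polynomial in $N$ and $D$.

Divide the stages into steps $[t_k,t_{k+1}]$ of work $w_k\le w$. Let $\Phi$ be the noiseless flow on a step, and define
$$Y(t)=\Phi_{t-t_k}(Y(t_k))+\sqrt{2T}\,\big(B(t)-B(t_k)\big).$$
If $T=0$, this is the exact dynamics. Otherwise the drift of $Y$ differs from the correct drift at $Y(t)$ by at most $P\lambda\sqrt{2T}\,|B(t)-B(t_k)|$. By Girsanov's theorem, the step contributes at most $NP^2w_k^2/4$ to the relative entropy of the path law of $Y$ with respect to that of the clipped diffusion. The total is at most $NP^2w\mathcal W/4$. By Pinsker's inequality, an inverse-polynomial $w$ makes the total variation distance at most $\delta$. The number of steps is polynomial.

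It remains to compute the points $Y(t_k)$. Stop with an arbitrary output if a computed point leaves $[-D-1,D+1]^N$. Decrease $w$ by a further polynomial factor if necessary. From any point in that box, the cubic differential equation then has a solution with coordinates bounded by $D+2$ for complex times up to twice the step length. Its Taylor series converges geometrically on the step, and the coefficients can be computed recursively by multiplying truncated series. Thus a step can be evaluated to $k$ bits by a circuit of size polynomial in $k$ and the other parameters. The same holds for the Gaussian increments, using the Box–Muller formula, outside an event of total probability $\delta$.

Numerical errors grow by at most $e^{P\mathcal W}$, so polynomially many bits suffice. The required digits of the initial state, the step lengths, and their products with $q$, $T$, and the carrier's coefficients are built into the circuit. Finally, choose the largest coordinate in each grammatical role. The output is within $3\delta$ of $\pi_H$ in total variation. ∎

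For language, a basic case is a grammar whose constraints join adjacent positions in a string, or parents and children in a tree.

**Corollary 5.3.** *Fix a tree on $R$ roles and a positive rational $T_*$ with $L$-bit numerator and denominator. Put $k=L+\log(R/\delta)$. For some $p=O(k)$, the network of Theorem 5.1 has two schedules of work $Rk^{O(1)}$ with the following properties, for every $L$-bit grammar whose connections are edges of the tree:*

1. *the first outputs a global maximizer with probability at least $1-\delta$;*
2. *the second has output within total variation distance $\delta$ of the Boltzmann distribution at $T_*$.*

*Here the output is the nearest grid point on the grammatical roles. With probability at least $1-\delta$, each of these roles ends within $\delta$ of it.*

*Proof.* We use standard dynamic programming. Root the tree and compute, from the leaves upward,
$$\psi_r(f)=\frac{b_r(f)}{T_*}+\sum_{r'\text{ child of }r}\log\sum_{f'}\exp\Big(\frac{W_{rr'}(f,f')}{T_*}+\psi_{r'}(f')\Big).$$
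Sample the root with probabilities proportional to $e^{\psi_{\rm root}}$. Then sample each child $r'$ of $r$ with probabilities proportional to $\exp(W_{rr'}(x_r,\cdot)/T_*+\psi_{r'})$. This gives the Boltzmann distribution.

The log-sum-exp function is 1-Lipschitz in the maximum norm, so errors add along the tree. Local accuracy $c\delta/R^2$, for a small constant $c$, gives total variation error at most $\delta/2$. Each stored number has $O(k)$ bits. After subtracting the largest exponent and discarding negligible terms, each local computation takes $k^{O(1)}$ steps and $O(k)$ workspace. Hence $n=Rk^{O(1)}$ and $S=O(Rk)$.

For optimization, set $T_*=1$, replace log-sum-exp by the maximum, and choose maximizing fillers on the downward pass. This calculation is exact. In both cases, apply Theorem 5.1 with error $\delta/2$. ∎

No assumption on mixing times or local optima is needed. Theorem 5.1 also applies beyond trees. For example, when $F=2$ and every connection favors agreement, optimization on any graph reduces to a minimum cut (Greig, Porteous, & Seheult, 1989). It therefore takes polynomial work.

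## 6 Discussion

The exponential estimates obtained from equilibrium analysis are not a limit of GSC dynamics itself. Once a carrier and a few auxiliary roles are allowed, finding an efficient schedule is equivalent, up to polynomial factors, to finding an efficient circuit. In the other direction, a superpolynomial lower bound valid for all carriers and schedules would be a circuit lower bound. Gradient states are essential to our construction: the whole memory is held in small differences between the activations of competing symbols.

The results concern what the architecture can compute, and do not show that the brain computes this way. The carrier leaves the Harmony of every discrete structure unchanged, but it dominates the grammar away from the grid. The schedules are precisely timed and non-monotone, and they use the values $q=0$ and $T=0$. We have proved their existence without analyzing the cost of finding them, which is why Theorem 5.2 is stated for circuit families. We have also not estimated the dependence on alphabet size. The theorems make no claim about networks with $H_0=0$, networks with only the usual bowl, or monotone schedules.
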